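\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Orth}{O}

\title{Graded Mixed Power Sums and the Maximal Chirality\\ of Atomistic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure of chirality should come with a known range. Petitjean's chiral index is the normalized squared Wasserstein distance from a mass distribution to its best-aligned mirror image, and for indistinguishable atoms its supremum was known only on the line. In the plane, Coppersmith and Petitjean placed it in $[1-1/\pi,\,1-1/(2\pi)]$ and conjectured the lower value. In higher dimensions it was known to lie in $[1/2,1]$. We determine it in every dimension $d\ge2$: it is the mean of $\min(du_1^2,d/2)$ over the unit sphere, and it is not attained. This proves the planar conjecture and gives $(3-\sqrt2)/2$ in space. The proof reads the index as a mixed power sum graded by a reflection, and exchanges atoms in pairs. Radial shell moments then describe the nearly extremal distributions: in mean square, every shell is concentrated along a single ray. For $N$ identical atoms in the plane, the gap to the supremum has exact order $(\log N)^{-2}$. We also obtain a formula for any number of chemical species, with value $\pi/(\pi+1)$ for planar binary systems, and the exact supremum of the continuous chirality measure for identical atoms.
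\end{abstract}

\section{Introduction}
A molecule of identical atoms has many ways to resemble its mirror image, because any atom may be matched with the reflection of any other. This freedom limits how chiral the molecule can be, and we compute the limit. Let $\mu$ be a probability distribution on $\R^d$ with mean $\bar x$ and inertia $T=\int|x-\bar x|^2\,d\mu\in(0,\infty)$. Its \emph{chiral index} \cite{P99,P02} is
\begin{equation}\label{eq:chi}
\chi(\mu)=\frac{d\,D^2}{4T},\qquad D^2=\inf\ \E\,|X-QX'-t|^2 .
\end{equation}
The infimum runs over orthogonal $Q$ with $\det Q=-1$, translations $t$, and couplings $(X,X')$ whose two marginals are $\mu$. A system of $N$ identical atoms is the case $\mu=\frac1N\sum_i\delta_{x_i}$. There $D$ is the least root-mean-square deviation between the two enantiomers, over rigid motions and relabelings.

\paragraph{What the problem is.} The factor $d/4$ is chosen so that $0\le\chi\le1$. The value $1$ is reached when atoms of sufficiently many species may only be matched within their species \cite{P99,P02}. For a single species the problem is to find $\sup_\mu\chi(\mu)$.

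\paragraph{Earlier bounds.} On the line the supremum is $1/2$ \cite{P02}. Coppersmith and Petitjean \cite{CP05} proved that in the plane it lies between $1-1/\pi$ and $1-1/(2\pi)$. Their lower bound comes from clusters of atoms at widely separated radii, and they conjectured that this family is asymptotically extremal. For general $d$, Petitjean \cite{P08} obtained the interval $[1/2,1]$. We know of no later improvement. Table~\ref{tab:values} compares these bounds with ours.

\begin{table}[h]
\centering
\caption{The supremum of the chiral index for one species.}\label{tab:values}
\begin{tabular}{lll}
\toprule
dimension & earlier bounds & Theorem~\ref{thm:main}\\
\midrule
$2$ & $[1-1/\pi,\ 1-1/(2\pi)]$ \cite{CP05} & $1-1/\pi\approx0.682$\\
$3$ & $[1/2,\ 1]$ \cite{P08} & $(3-\sqrt2)/2\approx0.793$\\
$4$ & $[1/2,\ 1]$ \cite{P08} & $3/2-2/\pi\approx0.863$\\
$5$ & $[1/2,\ 1]$ \cite{P08} & $5/2-9\sqrt2/8\approx0.909$\\
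\bottomrule
\end{tabular}
\end{table}

\paragraph{Other measures of chirality.} The continuous chirality measure of Zabrodsky and Avnir \cite{ZA95} uses the distance to the nearest achiral structure, and we treat it in Corollary~\ref{cor:ccm}. Pseudoscalars built from multipole moments carry a sign, but an individual one can vanish on a chiral molecule \cite{HKL99}. A recent transport distance that is sensitive to chirality appears in \cite{SWWD26}.

\subsection{Motivation and method}
Two of our devices have analogues in the parity-graded descriptor of Khorana, Noack and Qian \cite{KNQ}.

\textbf{Mixed power sums}~~They observe that the pairings $\{(x_1,x_3),(x_2,x_4)\}$ and $\{(x_1,x_4),(x_2,x_3)\}$ agree when each component is pooled separately, and that the mixed power sum of bidegree $(1,1)$ tells them apart. A coupling in \eqref{eq:chi} is a collection of pairs whose componentwise pools are prescribed, and its cost depends only on that mixed sum. Once the coordinates are graded by a reflection, a change of pairing alters the cost by an indefinite quadratic form. Making the change only when the sign is favorable gives the sharp bound.

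\textbf{Radial shell moments}~~Their descriptor records a density and a moment vector for each radial shell, and detects chirality when different shells point in independent directions. We prove that nearly maximal chirality must arise in this way: the shells are almost fully polarized, and their directions spread over the sphere.

\subsection{Contributions}
\begin{itemize}
\item We find the supremum of the chiral index for every $d\ge2$ and show that it is not attained (Theorem~\ref{thm:main}). The case $d=2$ is the conjecture of \cite{CP05}.
\item We prove a stability theorem for the shell moments, with errors linear in the gap to the supremum (Theorem~\ref{thm:stab}).
\item We show that $N$ identical atoms approach the supremum at a logarithmic rate, and find the exact order in the plane (Theorem~\ref{thm:rate}).
\item We extend the result to several species (Theorem~\ref{thm:species}) and to the continuous chirality measure (Corollary~\ref{cor:ccm}).
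\end{itemize}

\section{Core methods and results}\label{sec:core}
Proofs that do not follow their statements are in Appendix~\ref{app}.

\begin{remark}[Notation]
Throughout, $d\ge2$, and $\sigma$ is the uniform probability measure on $S^{d-1}$. We write $t_+=\max(t,0)$ and $\hat x=x/|x|$. The operator norm is $\|\cdot\|$, and $\Orth^-(d)$ is the set of orthogonal matrices of determinant $-1$. The variables $X_1,X_2,\dots$ are independent with law $\mu$. Positive constants $c,C$ depend only on $d$ and may change from line to line.
\end{remark}

\subsection{The index as a graded mixed power sum}

\begin{definition}[Correlation and graded form]
For $Q\in\Orth(d)$ let
\[
\Gamma_\mu(Q)=\sup\ \E\ip{X-\bar x}{Q(X'-\bar x)},
\]
the supremum being over couplings of $\mu$ with itself. For a unit vector $v$ put
\[
R_v=I-2vv^\top,\qquad q_v(x)=\ip x{R_vx}=|x|^2-2\ip xv^2,\qquad g_v=(-q_v)_+ .
\]
Thus $q_v(x)$ is the squared length of the reflection-even part of $x$ minus that of its odd part. Finally,
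\[
a_d=\int(1-2u_1^2)_+\,d\sigma(u),\qquad \chi_d^*=\frac d2(1-a_d)=\int\min\Big(du_1^2,\frac d2\Big)\,d\sigma(u).
\]
\end{definition}

The best translation in \eqref{eq:chi} superposes the means. Expanding the square gives
\begin{equation}\label{eq:corr}
\chi(\mu)=\frac d2\Big(1-\frac1T\max_{Q\in\Orth^-(d)}\Gamma_\mu(Q)\Big).
\end{equation}
We use three identities. The first is polarization and the second is rotation invariance:
\begin{gather}
2\ip x{R_vy}=q_v(x)+q_v(y)-q_v(x-y),\label{eq:polar}\\
\int q_v(x)_+\,d\sigma(v)=a_d|x|^2.\label{eq:avg}
\end{gather}
For the third, every $Q\in\Orth^-(d)$ has a unit vector $v$ with $Qv=-v$. Since $Q$ acts orthogonally on $v^\perp$,
\begin{equation}\label{eq:improper}
\ip x{Qx}=q_v(x)-\tfrac12|(Q-R_v)x|^2\le q_v(x).
\end{equation}

\begin{lemma}[Exchange of pairs]\label{lem:exchange}
Let $\bar x=0$. Let $\pi$ be a symmetric nonnegative measure on $\R^d\times\R^d$ whose marginal is at most $\mu$. Then for every unit vector $v$,
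\[
\Gamma_\mu(R_v)\ge\E q_v(X_1)+\frac12\int g_v(x-y)\,d\pi(x,y).
\]
In particular, whatever the mean of $\mu$,
\begin{equation}\label{eq:pair}
\Gamma_\mu(R_v)\ge\tfrac12\,\E\big[q_v(X_1-X_2)_+\big].
\end{equation}
\end{lemma}

\begin{proof}
Restrict $\pi$ to the symmetric set $\{q_v(x-y)<0\}$ and put the unused part of $\mu$ on the diagonal. The result is a coupling, and by \eqref{eq:polar} its correlation is the stated lower bound. For \eqref{eq:pair}, center $\mu$ and take $\pi=\mu\otimes\mu$. Then use $\E q_v(X_1)=\frac12\E q_v(X_1-X_2)$ and $q_v+g_v=(q_v)_+$.
\end{proof}

Choosing between two pairings of four atoms gives a strict gain.

\begin{proposition}[Exchange of pairings]\label{prop:four}
Let $\kappa_d=\int(2u_1^2-1)_+(u_1^2-u_2^2)\,d\sigma(u)$. Then $\kappa_d>0$, and
\[
\int\Gamma_\mu(R_v)\,d\sigma(v)\ \ge\ a_dT+\frac{\kappa_d}8\big(\E|X_1-X_2|\big)^2 .
\]
\end{proposition}

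\subsection{Radial shells and the sharp bound}
The next definition carries the planar family of \cite{CP05} to arbitrary directions in any dimension.

\begin{definition}[Shell configuration]
Fix unit vectors $u_1,\dots,u_k$ and integers $\lambda\ge2$ and $N\ge\lambda^{2k}$. For each $j$, place $\lambda^{2(k-j)}$ atoms at $\lambda^ju_j$. Place the rest of the $N$ atoms at the origin. Every shell then has the same second moment about the origin.
\end{definition}

\begin{proposition}[Interaction between shells]\label{prop:shell}
Let $\mu$ be a shell configuration and $\theta_{ij}=|u_i-u_j|$. For every $Q\in\Orth(d)$,
\begin{equation}\label{eq:shell}
\begin{split}
\frac{\Gamma_\mu(Q)}T\le{}&\frac1k\sum_j\ip{u_j}{Qu_j}_+ +\frac{2\lambda^{2k}}{kN}\\
&+\frac1k\sum_{i<j}\lambda^{i-j}\theta_{ij}\Big(8\cdot\mathbf 1\big\{|\ip{u_j}{Qu_j}|\le3\theta_{ij}\big\}+\|Q-Q^\top\|\Big).
\end{split}
\end{equation}
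\end{proposition}

\begin{corollary}[Prescribed directions]\label{cor:any}
For every probability measure $\nu$ on $S^{d-1}$ and every $\varepsilon>0$, some shell configuration satisfies $\Gamma_\mu(Q)/T\le\int\ip u{Qu}_+\,d\nu(u)+\varepsilon$ for all $Q\in\Orth(d)$.
\end{corollary}

\begin{proof}
The functions $u\mapsto\ip u{Qu}_+$ are $2$-Lipschitz, and uniform measures on finite lists approximate $\nu$ weakly. So we can choose the $u_j$ to make the first term of \eqref{eq:shell} close to the integral, uniformly in $Q$. The last term is at most $20/(\lambda-1)$. Take $\lambda$ large, and then $N$ large.
\end{proof}

\begin{theorem}[Maximal chirality]\label{thm:main}
Every distribution $\mu$ on $\R^d$ with $0<T<\infty$ satisfies $\chi(\mu)<\chi_d^*$, and $\sup_\mu\chi(\mu)=\chi_d^*$. The supremum is the same over finite sets of identical atoms at distinct positions.
\end{theorem}

\begin{proof}
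\emph{Step 1 (upper bound).} Average \eqref{eq:pair} over $v$ and apply \eqref{eq:avg}:
\[
\max_v\Gamma_\mu(R_v)\ge\tfrac12a_d\,\E|X_1-X_2|^2=a_dT .
\]
By \eqref{eq:corr}, $\chi(\mu)\le\chi_d^*$.

\emph{Step 2 (strictness).} Since $T>0$, we have $\E|X_1-X_2|>0$. Proposition~\ref{prop:four} then makes the inequality strict.

\emph{Step 3 (sharpness).} Apply Corollary~\ref{cor:any} with $\nu=\sigma$. By \eqref{eq:improper}, $\Gamma_\mu(Q)/T\le a_d+\varepsilon$ for all $Q\in\Orth^-(d)$. Hence $\chi(\mu)\ge\chi_d^*-d\varepsilon/2$.

\emph{Step 4 (distinct positions).} Moving each atom by at most $\delta$ changes $D$ by at most $2\delta$ and $\sqrt T$ by at most $\delta$. Coincident atoms can therefore be separated with an arbitrarily small change in $\chi$.
\end{proof}

\subsection{Shell moments of nearly extremal systems}

\begin{definition}[Shell densities and moments]
Normalize $\mu$ so that $\bar x=0$ and $T=1$. For $k\in\mathbb Z$ let $A_k=\{2^k\le|x|<2^{k+1}\}$, and put
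\[
\rho_k=\int_{A_k}|x|^2\,d\mu,\qquad m_k=\int_{A_k}|x|^2\,\hat x\,d\mu .
\]
Choose unit vectors $u_k$ with $m_k=|m_k|u_k$.
\end{definition}

These are the radial features of \cite{KNQ}, taken about the center of mass with the filter $|x|^2\mathbf 1_{A_k}$. They satisfy $\sum_k\rho_k=1$ and $|m_k|\le\rho_k$. Equality holds exactly when the mass in the shell lies on one ray.

\begin{theorem}[Stability]\label{thm:stab}
Let $\bar x=0$, $T=1$ and $\Delta=\chi_d^*-\chi(\mu)$. Then
\begin{enumerate}
\item[(i)] $(\E|X_1|)^2\le C\Delta$;
\item[(ii)] $\sum_k(\rho_k-|m_k|)\le C\Delta$;
\item[(iii)] $\sum_k\rho_k\,q_v(u_k)_+\le a_d+C\Delta$ for every unit vector $v$.
\end{enumerate}
\end{theorem}

When $\Delta$ is small, most of the mass is near the center, each shell supplies one direction, and no mirror does much better than the average. A system of $N$ identical atoms has only $O(\log N)$ shells that matter, which limits the rate of convergence.

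\begin{theorem}[Finitely many atoms]\label{thm:rate}
Let $\chi_d(N)$ be the supremum of $\chi$ over systems of $N$ identical atoms. For all sufficiently large $N$,
\[
c\,(\log N)^{-2}\ \le\ \chi_d^*-\chi_d(N)\ \le\ C\,(\log N)^{-2/(d-1)}.
\]
In particular $\chi_2(N)=1-1/\pi-\Theta\big((\log N)^{-2}\big)$. For distributions on at most $n$ points with arbitrary masses, the same bounds hold with $n$ in place of $\log N$.
\end{theorem}

\subsection{Several species and the continuous chirality measure}
A system with $s$ species is a mixture $\mu=\sum_{z=1}^sp_z\mu_z$. Its index is defined by \eqref{eq:chi}, using only couplings $\sum_zp_z\pi_z$ in which $\pi_z$ couples $\mu_z$ with itself \cite{P02}. Formula \eqref{eq:corr} holds with the same restriction on $\Gamma_\mu$.

\begin{theorem}[Several species]\label{thm:species}
The supremum of $\chi$ over systems with $s$ species is $\frac d2(1-a_{d,s})$, where
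\[
a_{d,s}=\min_{B,\nu}\ \max_{|v|=1}\Big(\tr(R_vB)+\int q_v(u)_+\,d\nu(u)\Big).
\]
Here $B$ is positive semidefinite of rank at most $s-1$, $\nu$ is a nonnegative measure on $S^{d-1}$, and $\tr B+\nu(S^{d-1})=1$. The supremum equals $1$ if and only if $s\ge d+1$. In the plane it is $1-1/\pi$ for $s=1$ and $\pi/(\pi+1)$ for $s=2$.
\end{theorem}

Call a list $(y_i)$ achiral if an orientation-reversing isometry permutes it. With the root-mean-square normalization and no bond constraints, the continuous chirality measure \cite{ZA95} of identical atoms $x_1,\dots,x_N$ is
\[
S=100\,\inf_{(y_i)\text{ achiral}}\frac{\sum_i|x_i-y_i|^2}{\sum_i|x_i-\bar x|^2}.
\]

\begin{corollary}[Continuous chirality measure]\label{cor:ccm}
The supremum of $S$ over finite systems of identical atoms in $\R^d$ is $100\chi_d^*/d$. In space it is $100(3-\sqrt2)/6\approx26.43$.
\end{corollary}

\section{Benchmarks and examples}
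The values in this section are exact computations.

\textbf{The constants (Table~\ref{tab:values}).} The coordinate $u_1$ has density proportional to $(1-t^2)^{(d-3)/2}$. Integrating $1-2t^2$ over $|t|\le1/\sqrt2$ gives
\[
a_2=\frac1\pi,\qquad a_3=\frac{\sqrt2}3,\qquad a_4=\frac14+\frac1\pi,\qquad a_5=\frac{9\sqrt2}{20}.
\]
The variable $du_1^2$ has mean $1$ and second moment at most $3$, so $\chi_d^*\to1$ as $d\to\infty$.

\textbf{Two points.} Place masses $\varepsilon\le1/2$ and $1-\varepsilon$ at distance $1$ along a direction $u$ in the plane. Then $\Gamma_\mu(R_v)=Tq_v(u)_++\varepsilon^2g_v(u)$, whose average is $a_2T+\varepsilon^2/\pi$. Since $\kappa_2=1/4$, Proposition~\ref{prop:four} guarantees $a_2T+\varepsilon^2(1-\varepsilon)^2/8$. Its correction term therefore has the right order.

\textbf{Four points in the plane.} Take three shell directions at successive angles of $60^\circ$. Then $\frac13\sum_jq_v(u_j)_+\le\frac13$ for all $v$. By Proposition~\ref{prop:shell}, four weighted points can have index above $2/3-\varepsilon$, for any $\varepsilon>0$.

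\textbf{Seven points in space.} Take the six axes of a regular icosahedron, for which $\sum_ju_ju_j^\top=2I$ and $|\ip{u_i}{u_j}|=1/\sqrt5$ when $i\ne j$. For a nonempty set $J$ of axes, Gershgorin's theorem gives
\[
\sum_{j\in J}\big(2\ip{u_j}v^2-1\big)\le2\min\Big(2,\,1+\frac{|J|-1}{\sqrt5}\Big)-|J|\le1 .
\]
Thus $\sum_jg_v(u_j)\le1$. As $\sum_jq_v(u_j)=2$, we get $\frac16\sum_jq_v(u_j)_+\le\frac12$. Seven weighted points can therefore have index above $3/4-\varepsilon$.

\section{Discussion}
The extremal problem has a short explanation. Two identical atoms can always be exchanged, so a negative contribution to the mirror correlation can be replaced by zero. Widely separated shells suppress every further gain. The constant $a_d$ is the average of what remains.

Some refinements are left open. For $d\ge3$ the two exponents in Theorem~\ref{thm:rate} differ, and we do not claim that either is sharp. For $d\ge3$ and $2\le s\le d$, we have not evaluated the minimum in Theorem~\ref{thm:species} in closed form. Finally, nearly extremal systems span many length scales. Fixing bond lengths, or requiring matchings to preserve bonds, gives a different problem that we do not address.

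\appendix
\section{Appendix}\label{app}

\subsection{Auxiliary estimates}
For a fixed unit vector $v$, the density of $\ip uv$ under $\sigma$ is continuous and positive near $\pm1/\sqrt2$. Hence
\begin{equation}\label{eq:band}
c\min(t,1)\le\sigma\{u:|q_v(u)|\le t\}\le Ct\qquad(t>0).
\end{equation}
The roles of $u$ and $v$ may be interchanged, since $q_v(u)=q_u(v)$.

\begin{lemma}[Replacing a shell by its moment]\label{lem:collapse}
Let $\nu$ be a nonnegative measure on $S^{d-1}$ with mass $\rho$ and first moment $m=|m|u$, where $|u|=1$. Then $u$ minimizes $\int|x-u|^2d\nu(x)$ among unit vectors, and the minimum is $2(\rho-|m|)$. For every $Q\in\Orth(d)$,
\[
\rho\,\ip u{Qu}_+\le\int\ip x{Qx}_+\,d\nu+2\int|x-u|^2\,d\nu .
\]
\end{lemma}

\begin{proof}
For a unit vector $u'$ we have $\int|x-u'|^2d\nu=2\rho-2\ip m{u'}$, which proves the first claim. Write $x=u+e$, so that $\int e\,d\nu=-(\rho-|m|)u$. In the expansion of $\int\ip x{Qx}d\nu$, the part linear in $e$ and the part quadratic in $e$ each have absolute value at most $2(\rho-|m|)$. The inequality follows on taking positive parts.
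\end{proof}

\begin{lemma}[Gain within a shell]\label{lem:gain}
Let $Z_v(x,y)=g_v(x-y)-g_v(x)-g_v(y)$.
\begin{enumerate}
\item[(a)] $Z_v(x,y)\ge-3|x||y|$ for all $x,y,v$.
\item[(b)] If $0<|x|/2\le|y|\le|x|$, then $\int Z_v(x,y)_+\,d\sigma(v)\ge c|x|^2|\hat x-\hat y|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $|y|\le|x|$. By \eqref{eq:polar}, $g_v(x-y)\ge g_v(x)-q_v(y)_+-2|x||y|$. Also $q_v(y)_++g_v(y)=|q_v(y)|\le|x||y|$.

(b) Scale and rotate so that $x=e_1$ and $y=(y_1,y_2)=|y|(\cos\theta,\sin\theta)$ lies in the first coordinate plane, with $0\le\theta\le\pi$. The case $\theta=0$ is trivial.

\emph{Large angles.} The pairs with $\pi/3\le\theta\le\pi$ and $1/2\le|y|\le1$ form a compact set. By continuity it suffices to find, for each pair, one $v$ with $Z_v>0$. If $\theta=\pi$, then $v=e_1$ gives $Z_v=2|y|$. Otherwise take $v=(e_1-e_2)/\sqrt2$. On the plane $q_v(z)=2z_1z_2$, so $Z_v=2y_2(1-(y_1)_+)>0$.

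\emph{Small angles.} Let $0<\theta\le\pi/3$ and write $z=x-y=|z|(\cos\varphi,-\sin\varphi)$. In the triangle with vertices $0,x,y$, the angle at $x$ is $\varphi$. Since $|y|\le|x|$,
\[
0<\varphi\le(\pi-\theta)/2,\qquad |z|\sin\varphi=|y|\sin\theta .
\]
Let $\ell(\cos\psi,-\sin\psi)$ be the projection of $v$ to the plane. Under $\sigma$, the angle $\psi$ is uniform and independent of $\ell$. With probability at least $c$ we have $2\ell^2\cos^2\omega=1$ for some $\omega\in[\pi/5,\pi/4]$. On that event, a planar vector $w$ at angle $\alpha$ from the projection satisfies
\[
-q_v(w)=2\ell^2|w|^2(\cos^2\alpha-\cos^2\omega).
\]
Take $\psi=\omega+\varphi-t$ with $t\in[\varphi/2,2\varphi/3]$. The angles of $x$ and $y$ are $\psi$ and $\psi+\theta$. Both lie in $[\omega,\pi-\omega]$, because $\varphi/2+\theta\le\pi/2$. Thus $g_v(x)=g_v(y)=0$. The angle of $z$ is $\omega-t$, so
\[
Z_v=2\ell^2|z|^2\sin t\,\sin(2\omega-t)\ge c|z|^2\varphi .
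\]
Here we used $2\ell^2\ge1$, $t\le\pi/3$ and $\pi/15\le2\omega-t\le\pi/2$. These $\psi$ fill an interval of length $\varphi/6$. The integral is therefore at least $c|z|^2\varphi^2\ge c\sin^2\theta\ge c|\hat x-\hat y|^2$.
\end{proof}

In the plane, the next lemma is related to Reinhardt's bound on the perimeter of a polygon of given diameter \cite{R22}.

\begin{lemma}[Finitely many directions]\label{lem:few}
Let $u_1,\dots,u_n$ be unit vectors, and let $w_j\ge0$ have sum $1$. Then $f(v)=\sum_jw_j\,q_v(u_j)_+$ satisfies $\max f\ge a_d+c/n^2$.
\end{lemma}

\begin{proof}
The mean of $f$ is $a_d$, so $\|f-a_d\|_{L^1(\sigma)}\le2(\max f-a_d)$. Let $(v,v')$ be a uniformly random orthonormal pair. Put $v_t=v\cos t+v'\sin t$ and $\phi_j(t)=q_{v_t}(u_j)$. Each $v_t$ has law $\sigma$, and $|\phi_j'|\le2$, $|\phi_j''|\le4$. For $0<t\le1$, Taylor's formula and the identity $(a+b)_++(a-b)_+-2a_+=(|b|-|a|)_+$ give
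\[
\phi_j(t)_++\phi_j(-t)_+-2\phi_j(0)_+\ge H_j-4t^2,\qquad H_j=\big(t|\phi_j'(0)|-|\phi_j(0)|\big)_+ .
\]
By \eqref{eq:band}, the event $|\phi_j(0)|\le t/2$ has probability at least $ct$, and on it $\ip{u_j}v^2\in[1/4,3/4]$. Given such a $v$, we have $|\ip{u_j}{v'}|\ge\frac23(1-\ip{u_j}v^2)^{1/2}$ with probability at least $c$. In that case $|\phi_j'(0)|=4|\ip{u_j}v\ip{u_j}{v'}|\ge1$, so $H_j\ge t/2$. Hence $\E H_j\ge ct^2$.

Let $\Omega$ be the event that some $H_j$ is positive. As $H_j>0$ forces $|\phi_j(0)|\le2t$, the probability of $\Omega$ is at most $Cnt$. Therefore
\[
4\|f-a_d\|_{L^1(\sigma)}\ge\E\big[\mathbf 1_\Omega\big(f(v_t)+f(v_{-t})-2f(v)\big)\big]\ge ct^2-Cnt^3 .
\]
Take $t$ to be a small constant multiple of $1/n$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:core}}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
The integrand defining $\kappa_d$ is positive where $u_1^2>1/2$ and zero elsewhere, so $\kappa_d>0$. Center $\mu$.

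\emph{Step 1 (a coupling from four atoms).} Put
\[
G_v=g_v(X_1-X_3)+g_v(X_2-X_4),\qquad G_v'=g_v(X_1-X_4)+g_v(X_2-X_3).
\]
Select the pairing with the larger sum, taking the first in a tie. Let $\tau$ be the permutation that exchanges those of its pairs on which $g_v>0$. If $i$ is an independent uniform index in $\{1,2,3,4\}$, then $i$ and $\tau(i)$ are both uniform given the sample. So $(X_i,X_{\tau(i)})$ is a coupling of $\mu$ with itself. By \eqref{eq:polar},
\begin{align*}
\Gamma_\mu(R_v)&\ge\E q_v(X_1)+\tfrac14\E\max(G_v,G_v')\\
&=\tfrac12\E\big[q_v(X_1-X_2)_+\big]+\tfrac18\E|G_v-G_v'| .
\end{align*}
The first term in the last line has average $a_dT$.

\emph{Step 2 (recovering second moments).} Let $\gamma=\int g_v(e_1)\,d\sigma(v)$ and $\beta=\int g_v(e_1)v_2^2\,d\sigma(v)$, so that $0\le\beta\le\gamma$. Orthogonal invariance gives
\[
\int g_v(z)\,d\sigma(v)=\gamma|z|^2,\qquad\int g_v(z)\,vv^\top d\sigma(v)=\kappa_d\,zz^\top+\beta|z|^2I .
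\]
Hence $K_v=vv^\top-(\beta/\gamma)I$ satisfies $\|K_v\|\le1$ and $\int g_v(z)K_v\,d\sigma(v)=\kappa_dzz^\top$.

\emph{Step 3 (the mixed sums differ).} Put $y=X_1-X_2$ and $z=X_3-X_4$. When Step 2 is applied to $G_v-G_v'$, the terms $X_iX_i^\top$ cancel and leave
\[
\int(G_v-G_v')K_v\,d\sigma(v)=-\kappa_d\,(yz^\top+zy^\top).
\]
The matrix $yz^\top+zy^\top$ has norm $|y||z|+|\ip yz|$. Thus $\int|G_v-G_v'|\,d\sigma\ge\kappa_d|y||z|$. Take expectations, using the independence of $y$ and $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shell}]
Write $q(x)=\ip x{Qx}$ and $F(x,y)=2\ip x{Qy}-q(x)_+-q(y)_+$.

\emph{Step 1 (one pair).} Let $0<|y|\le|x|/2$ and $\theta=|\hat x-\hat y|$. We claim that both $F(x,y)$ and $F(y,x)$ are at most
\begin{equation}\label{eq:onepair}
|x||y|\,\theta\,\big(8\cdot\mathbf 1\{|q(\hat x)|\le3\theta\}+\|Q-Q^\top\|\big).
\end{equation}
Since $\ip{\hat x}{(Q-Q^\top)\hat x}=0$, the antisymmetric part of $Q$ contributes at most $|x||y|\theta\|Q-Q^\top\|$. It remains to bound $F_0=\ip x{(Q+Q^\top)y}-q(x)_+-q(y)_+$. The estimate $F_0\le2|x||y|(q(\hat x)+\theta)$ settles the case $q(\hat x)\le3\theta$. If $q(\hat x)>3\theta$, then $\theta<1/3$, and
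\[
x-y=(|x|-|y|)(\hat x+e),\qquad e=\frac{|y|(\hat x-\hat y)}{|x|-|y|},\qquad |e|\le\theta .
\]
So $q(\hat x+e)\ge3\theta-2\theta-\theta^2\ge0$, and $F_0\le-q(x-y)\le0$.

\emph{Step 2 (summing over a coupling).} The second moment about the origin is $T_0=k\lambda^{2k}/N$. Any coupling satisfies
\[
\E\ip X{QX'}=\frac{T_0}k\sum_jq(u_j)_++\frac12\E F(X,X').
\]
We have $F(x,y)\le0$ if $x=y$ or if either point is the origin. For $i<j$, each of the two ordered pairs of shells $i,j$ has probability at most $\lambda^{2(k-j)}/N$. Multiplying by the two radii gives $(T_0/k)\lambda^{i-j}$. By \eqref{eq:onepair}, $\E\ip X{QX'}/T_0$ is at most the total of the two sums in \eqref{eq:shell}.

\emph{Step 3 (centering).} We have $|\bar x|\le\lambda^{2k}/N$, so $\xi=|\bar x|^2/T_0\le\lambda^{2k}/(kN)$. Centering changes the correlation by at most $\xi T_0$. Also $T=(1-\xi)T_0$ and $\Gamma_\mu\le T$, so $\Gamma_\mu/T\le\Gamma_\mu/T_0+\xi$. The total correction is at most $2\xi$.
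\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
By \eqref{eq:corr}, $\Gamma_\mu(R_v)\le a_d+2\Delta/d$ for every $v$.

\emph{Step 1 (the center).} Jensen's inequality gives $\E|X_1|\le\E|X_1-X_2|$. So (i) follows from Proposition~\ref{prop:four}.

\emph{Step 2 (exchanges within shells).} Let $\mu_k$ be the restriction of $\mu$ to $A_k$, with mass $\varepsilon_k$. Omit empty shells. For fixed $v$, the symmetric measure
\[
\pi_1=\frac12\,\mathbf 1\{Z_v>0\}\sum_k\varepsilon_k^{-1}\,\mu_k\otimes\mu_k
\]
has marginal at most $\mu/2$. Let $\mu'$ be $\mu$ minus this marginal, with mass $M\ge1/2$. Then $\pi=\pi_1+M^{-1}\mu'\otimes\mu'$ has marginal $\mu$. Lemma~\ref{lem:exchange} gives $\Gamma_\mu(R_v)\ge\E[q_v(X_1)_+]+\frac12\int Z_v\,d\pi$. Applying Lemma~\ref{lem:gain}(a) to the second part of $\pi$, and then (i), we obtain
\begin{equation}\label{eq:master}
\E\big[q_v(X_1)_+\big]+\frac14\sum_k\varepsilon_k^{-1}\iint(Z_v)_+\,d\mu_k\,d\mu_k\le\Gamma_\mu(R_v)+3(\E|X_1|)^2\le a_d+C\Delta .
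\end{equation}

\emph{Step 3 (polarization of the shells).} Average \eqref{eq:master} over $v$. The first term averages to $a_d$. By Lemma~\ref{lem:gain}(b), the symmetry of $Z_v$, and the first claim of Lemma~\ref{lem:collapse},
\[
C\Delta\ge\sum_k\varepsilon_k^{-1}\iint|x|^2|\hat x-\hat y|^2\,d\mu_k(x)\,d\mu_k(y)\ge2\sum_k(\rho_k-|m_k|).
\]
Here Lemma~\ref{lem:collapse} is applied to the image of $|x|^2d\mu_k$ under $x\mapsto\hat x$. This is (ii).

\emph{Step 4 (directions).} The second claim of Lemma~\ref{lem:collapse} gives
\[
\sum_k\rho_k\,q_v(u_k)_+\le\E\big[q_v(X_1)_+\big]+4\sum_k(\rho_k-|m_k|).
\]
Now (iii) follows from \eqref{eq:master} and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1 (lower bound on the gap).} Normalize so that $\bar x=0$ and $T=1$. A distribution on $n$ points meets at most $n$ shells, so Theorem~\ref{thm:stab}(iii) and Lemma~\ref{lem:few} give $\Delta\ge c/n^2$.

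For $N$ identical atoms, every radius is at most $\sqrt N$. The shells inside the ball of radius $1/N$ have total weight $\sum\rho_k\le N^{-2}$. Discard them and renormalize the remaining $O(\log N)$ weights. The same two results give $c(\log N)^{-2}\le C(\Delta+N^{-2})$, which proves the bound for large $N$.

\emph{Step 2 (slowly turning directions).} We use two published facts. For every $k$, the sphere has a partition into $k$ cells of equal measure and diameter at most $\delta=Ck^{-1/(d-1)}$ \cite{L09}. The vertices of a finite connected graph can be ordered so that consecutive ones are at graph distance at most $3$ \cite{S60}.

Take $k$ so large that $\delta<1$. Join two cells when their closures meet. This graph is connected, so we may order the cells as above. Let $u_j$ be the normalized centroid of cell $j$. The centroid is within $\delta$ of every point of its cell, and hence $u_j$ is within $2\delta$ of each such point. It follows that $\theta_{ij}\le8\delta(j-i)$ for $i<j$. Use the shell configuration with these directions, $\lambda=2$ and $N\ge k4^k$.

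\emph{Step 3 (the main term).} Let $Q\in\Orth^-(d)$, choose $v$ as in \eqref{eq:improper}, and put $\eta=\|Q-R_v\|\le2$. Since $Q-R_v$ annihilates $v$, there is a unit vector $e\perp v$ with $|(Q-R_v)u|\ge\eta|\ip ue|$ for all $u$. The set where $q_v(u)\ge1/2$ and $|\ip ue|\ge1/2$ has measure at least $c$. On it, \eqref{eq:improper} gives $\ip u{Qu}_+\le q_v(u)-\eta^2/8$. Applying Lemma~\ref{lem:collapse} to each cell,
\[
\frac1k\sum_j\ip{u_j}{Qu_j}_+\le\int\ip u{Qu}_+\,d\sigma+8\delta^2\le a_d-c\eta^2+8\delta^2 .
\]

\emph{Step 4 (the interaction term).} If $|\ip{u_j}{Qu_j}|\le t$, then \eqref{eq:improper} shows that $|q_v|\le t+4\delta+\eta$ throughout cell $j$. By \eqref{eq:band}, the fraction of such $j$ is at most $C(t+\delta+\eta)$. Also $\|Q-Q^\top\|\le2\eta$. Grouping by $h=j-i$, the last sum in \eqref{eq:shell} is at most
\[
C\sum_{h\ge1}2^{-h}\,\delta h\,(\delta h+\eta)\le C\delta(\delta+\eta).
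\]

\emph{Step 5 (conclusion).} The remaining term of \eqref{eq:shell} is at most $2/k^2\le C\delta^2$. Thus
\[
\Gamma_\mu(Q)/T\le a_d-c\eta^2+C\delta\eta+C\delta^2\le a_d+C\delta^2
\]
for all $Q\in\Orth^-(d)$, and $\chi(\mu)\ge\chi_d^*-Ck^{-2/(d-1)}$. For $N$ identical atoms take the largest $k$ with $k4^k\le N$. For $n$ weighted points take $k=n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:species}]
The minimum exists by compactness. Normalize so that $\bar x=0$ and $T=1$. Let $b_z$ be the mean of $\mu_z$ and put $B=\sum_zp_zb_zb_z^\top$. Since $\sum_zp_zb_z=0$, the rank of $B$ is at most $s-1$. Moreover
\begin{equation}\label{eq:mix}
\Gamma_\mu(Q)=\tr(QB)+\sum_zp_z\Gamma_{\mu_z}(Q).
\end{equation}

\emph{Step 1 (upper bound).} Let $Y_z$ be the difference of two independent samples of $\mu_z$. Define $\nu$ by $\int\phi\,d\nu=\frac12\sum_zp_z\E\big[|Y_z|^2\phi(\hat Y_z)\big]$, where $Y_z=0$ contributes nothing. Its mass is $1-\tr B$. Applying \eqref{eq:pair} to each species in \eqref{eq:mix} gives $\max_v\Gamma_\mu(R_v)\ge a_{d,s}$.

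\emph{Step 2 (sharpness).} Let $(B,\nu)$ be a minimizer, and let $w$ be the mass of $\nu$. Take $p_z=1/s$. A linear image of a regular simplex supplies points $b_1,\dots,b_s$ with mean zero and covariance $B$. Put $\mu_z=\delta_{b_z}$ for $z\ge2$, and also for $z=1$ if $w=0$. If $w>0$, let $\mu_1$ be the configuration of Corollary~\ref{cor:any} for $\nu/w$, translated and scaled to have mean $b_1$ and inertia $sw$. Then $T=1$. By \eqref{eq:mix} and \eqref{eq:improper}, $\Gamma_\mu(Q)\le a_{d,s}+\varepsilon$ for all $Q\in\Orth^-(d)$.

\emph{Step 3 (the value $1$).} The expression maximized in $a_{d,s}$ has average $(1-2/d)\tr B+a_dw$, and $a_d>1-2/d$. So $a_{d,s}\ge1-2/d$. Equality holds exactly when we can take $w=0$ and $\tr(R_vB)$ constant in $v$, that is, $B=I/d$. This is possible exactly when $s\ge d+1$.

\emph{Step 4 (two species in the plane).} Here $B$ has rank at most one. Put $\beta=\tr B$. After doubling angles, the expression to be maximized becomes
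\[
f(\varphi)=\beta\cos\varphi+\int\big(\cos(\varphi-\theta)\big)_+\,d\tilde\nu(\theta),
\]
where $\tilde\nu$ is an arbitrary nonnegative measure of mass $1-\beta$ on the circle. Evaluating at $0$ gives $\max f\ge\beta$, and averaging gives $\max f\ge(1-\beta)/\pi$. Hence $\max f\ge1/(\pi+1)$.

For equality take $\beta=1/(\pi+1)$ and $d\tilde\nu=\beta\,d\theta$ on $[\pi/2,3\pi/2]$. The integral is then $\beta(1-\cos\varphi)$, so $f\equiv\beta$. Thus $a_{2,2}=1/(\pi+1)$. The value for $s=1$ is Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ccm}]
Center the atoms. If $(y_i)$ is achiral, use its symmetry and the associated permutation in \eqref{eq:chi}. The triangle inequality gives $D^2\le\frac4N\sum_i|x_i-y_i|^2$. Hence $S\ge100\chi/d$, and Theorem~\ref{thm:main} gives $\sup S\ge100\chi_d^*/d$.

For the reverse inequality, choose $v$ with law $\sigma$ and, independently, a uniformly random maximum matching of the $N$ indices. Each pair is matched with probability at least $1/N$. Let $\tau$ exchange the matched pairs with $q_v(x_i-x_j)<0$. By \eqref{eq:polar}, the mean over matchings of $\frac1N\sum_i\ip{x_i}{R_vx_{\tau(i)}}$ is at least
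\[
\frac1N\sum_iq_v(x_i)+\frac1{N^2}\sum_{i<j}g_v(x_i-x_j)=\tfrac12\E\big[q_v(X_1-X_2)_+\big].
\]
So this correlation is at least $a_dT$ for some $v$ and some involution $\tau$. The points $y_i=\frac12(x_i+R_vx_{\tau(i)})$ satisfy $R_vy_i=y_{\tau(i)}$, so they form an achiral list. Finally,
\[
\frac1N\sum_i|x_i-y_i|^2\le\frac T2(1-a_d)=\frac{T\chi_d^*}d.\qedhere
\]
\end{proof}

\end{document}
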